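# Fixed Pricing of Inventories with Log-Concave Poisson Demand: A Sharp Seven Percent Bound

Claude

*Autonomous unpublished manuscript*

A firm that must sell $n$ items by a deadline can revise its price as sales unfold, or it can post one price throughout. We determine the most that the second course can cost when demand is Poisson with a known, time-invariant rate that is log-concave in price. Linear, exponential, logit and probit demand are all of this kind.

We show that any dynamic policy can be replaced by its own average transaction price while keeping a fraction $\gamma_n$ of its expected sales, and hence of its expected revenue. The constant is best possible for every $n$, and exponential demand is the worst case. The smallest constant is $\gamma_1$, which lies between $0.9326$ and $0.9328$. In this model the best fixed price therefore loses at most $6.74\%$, whatever the stock and the horizon. This proves, for log-concave demand, a numerical observation of Gallego and van Ryzin (1994), and it improves on the general guarantee of $1-1/e$. We also give an asymptotic expansion of $\gamma_n$, and we extend the bound to multiplicative seasonality, salvage values and logit product lines with a common stock and price coefficient.

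(*Dynamic Pricing; Fixed Prices; Yield Management; Log-Concave Demand; Intensity Control; Worst-Case Analysis*)

## 1. Introduction and Motivation

Consider a seller with a stock that cannot be replenished and that loses its value at a known date. Even if the demand curve is known and never shifts, sales are random. The optimal policy therefore raises the price after each sale and lowers it between sales. We ask how much this activity can be worth.

Gallego and van Ryzin (1994) proved that it is worth little when the volume of sales is large. Their bound on the relative loss of a fixed price is $1/(2\sqrt n)$ when $n$ items are scarce. This reassures an airline with 400 seats. It says little to a hotel with three suites or a dealer with one car.

Their computations suggested much more. In §3.4 of their paper they report that, across many examples, the best fixed price never fell more than seven percent short of the optimal revenue. They left this figure unexplained. It cannot follow from concavity of the revenue rate alone, because heavy-tailed demand produces larger losses.

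We show that the figure is a theorem when demand is log-concave. The largest possible loss, over all such demand functions, all stocks and all horizons, lies between $6.72\%$ and $6.74\%$. It occurs with a single item and exponential demand.

The proof also says which price to charge. Take any pricing policy, optimal or not, and divide its expected revenue by its expected sales. Posting this average price for the whole season retains more than $93\%$ of the expected sales. The firm does not need to know its demand curve to apply the rule.

### 1.1. Literature Review

The model goes back to Kincaid and Darling (1963). We use the formulation of Gallego and van Ryzin (1994) and their closed-form solution for exponential demand. The remark after their Theorem 3 gives the fixed-price guarantee $1-n^ne^{-n}/n!$ for scarce stock. It equals $1-1/e$ at $n=1$ and stays below $0.93$ up to $n=32$. Guarantees of this type appear in Yan (2011) and Ma et al. (2021). Dütting et al. (2016) prove that this one is tight for regular valuations as the number of buyers grows. All of these bounds rest on a deterministic relaxation. For large markets, Jasin (2014) and Wang and Wang (2022) quantify what re-solving that relaxation achieves.

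Log-concavity of demand is the monotone hazard rate condition of auction theory. For one item and a fixed number of such buyers, Giannakopoulos et al. (2021) compare a single price with the optimal auction. Jin et al. (2019) find the tight ratio for that comparison, about $1.27$, with an exponential-like worst case. This gives a guarantee of about $79\%$. Braun et al. (2021) obtain asymptotic welfare guarantees for static and dynamic prices. To our knowledge, the worst case of fixed against dynamic pricing under log-concave Poisson demand had not been determined for any stock level.

The work closest in method concerns reusable resources in steady state. Besbes et al. (2022) construct a static price by averaging an optimal dynamic policy. Elmachtoub and Shi (2023, revised version) use a flow-weighted geometric mean of the policy's demand rates. They obtain a guarantee of $97.55\%$ against inventory-based policies in the Erlang loss model with monotone hazard rates. The quantity in (5) below is the finite-horizon counterpart of their mean, and that averaging idea is theirs. Our contribution is to show that the exponential solution gives an exact lower bound on this mean for every finite-horizon policy, and to derive the sharp constants from it.

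### 1.2. Overview and Outline

Section 2 states the model and collects facts about exponential demand. Section 3 analyzes the average-price heuristic and shows that exponential demand is the worst case. Section 4 evaluates the constants. Section 5 gives extensions, together with examples that mark the limits of the result, and §6 concludes. The proofs for §4 are in the appendix.

## 2. Assumptions, Formulation and Preliminary Results

### 2.1. Modeling Assumptions

At price $p\ge0$, purchases occur at a finite rate $\lambda(p)$. We assume that $\lambda$ is nonincreasing, is positive at some positive price, and tends to zero as $p\to\infty$. Our main assumption is that $\lambda$ is **log-concave**: $\log\lambda$ is concave on the interval where $\lambda>0$. It follows that $\lambda$ decays at least exponentially, so $p\lambda(p)$ is bounded.

A null price, at which demand is zero, is always available. Revenue is not discounted. Unsold items are worthless until §5.1.

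### 2.2. Formulation

The firm has $n\ge1$ items and a horizon $t>0$. A policy $u$ is a predictable price process $p_s$, possibly randomized, that posts the null price once the stock is gone. The number of sales $N_s$ is a counting process with intensity $\lambda_s=\lambda(p_s)$. Expected sales and expected revenue are

$$m_u=E\int_0^t\lambda_s\,ds\le n,\qquad J_u=E\int_0^tp_s\lambda_s\,ds,$$

and $J^*(n,t)=\sup_uJ_u$. When $m_u>0$, the **average price** of $u$ is $\bar p_u=J_u/m_u$.

Let $Z_\Lambda$ be a Poisson variable with mean $\Lambda$, and put

$$g_n(\Lambda)=E\min\{Z_\Lambda,n\}=n-e^{-\Lambda}\sum_{i=0}^{n-1}(n-i)\frac{\Lambda^i}{i!}.\tag{1}$$

We call $\Lambda=t\lambda(p)$ the *load* of the fixed price $p$. That price sells $g_n(\Lambda)$ items on average, so the optimal fixed price earns

$$J^{OFP}(n,t)=\sup_{p\ge0}\,p\,g_n(t\lambda(p)).$$

Direct calculation gives

$$g_n'(\Lambda)=P(Z_\Lambda\le n-1),\qquad g_n''(\Lambda)=-P(Z_\Lambda=n-1),\qquad g_n(\Lambda)=\Lambda g_n'(\Lambda)+nP(Z_\Lambda>n).\tag{2}$$

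In particular, $g_n$ is increasing and concave, with $g_n(0)=0$.

### 2.3. The Exponential Case

Let $\lambda(p)=ae^{-p}$, and measure the size of the market by $x=at/e$. Gallego and van Ryzin (1994, §2.3) show that an optimal policy exists and earns

$$L_n(x)=\log\sum_{i=0}^n\frac{x^i}{i!}.\tag{3}$$

The optimal fixed price earns

$$R_n(x)=\max_{p\ge0}\,p\,g_n(xe^{1-p})=\max_{\Lambda>0}\Bigl(1+\log\frac x\Lambda\Bigr)g_n(\Lambda).$$

We define

$$\gamma_n=\inf_{x>0}\frac{R_n(x)}{L_n(x)}.\tag{4}$$

Our first lemma says that every load is optimal in some exponential market.

**LEMMA 1.** *Fix $\Lambda>0$. Let $q=g_n(\Lambda)/(\Lambda g_n'(\Lambda))$ and $x=\Lambda e^{q-1}$. Then $R_n(x)=q\,g_n(\Lambda)$.*

**PROOF.** By (2),

$$q=1+n\,\frac{\sum_{i>n}\Lambda^{i-n}/i!}{\sum_{i=1}^n\Lambda^{i-n}/(i-1)!}.$$

The numerator increases with $\Lambda$ and the denominator is nonincreasing, so $q$ increases with $\Lambda$. The function $y\mapsto\log g_n(e^y)$ has slope $1/q$ at $y=\log\Lambda$, and it is therefore concave. Bounding it by its tangent gives, for all $p\ge0$,

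$$p\,g_n(xe^{1-p})=p\,g_n(\Lambda e^{q-p})\le p\,e^{1-p/q}g_n(\Lambda)\le q\,g_n(\Lambda).$$

Equality holds at $p=q$. ∎

## 3. The Average-Price Heuristic

### 3.1. A Bound That Holds for Every Policy

For a policy with $m_u>0$, define $\Lambda_u$ by

$$m_u\log\Lambda_u=E\int_0^t\lambda_s\log(t\lambda_s)\,ds,\tag{5}$$

where $0\log0=0$. The integrand is bounded. The number $\Lambda_u$ is the geometric mean of the load at the moments when sales occur.

**LEMMA 2.** *For every policy with $m_u>0$ and every $x>0$,*

$$m_u\Bigl(1+\log\frac{x}{\Lambda_u}\Bigr)\le L_n(x).\tag{6}$$

**PROOF.** Rescale time so that $t=1$. Put $V(k,\tau)=L_k(x\tau)$, so that $V(0,\tau)=V(k,0)=0$. For $k\ge1$, write $\Delta V=V(k,\tau)-V(k-1,\tau)$. Differentiating (3) gives $\partial_\tau V=xe^{-\Delta V}$. Since $e^z\ge1+z$, every $\lambda\ge0$ satisfies

$$\partial_\tau V+\lambda\Delta V\ge\lambda\Bigl(1+\log\frac x\lambda\Bigr).$$

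Apply the compensator formula for counting processes (Brémaud 1981) to the bounded process $V(n-N_s,1-s)$. Its terminal value is zero, so

$$L_n(x)=E\int_0^1\bigl(\partial_\tau V+\lambda_s\Delta V\bigr)(n-N_s,1-s)\,\mathbf 1\{N_s<n\}\,ds .$$

As $\lambda_s=0$ once the stock is gone, the right side is at least $E\int_0^1\lambda_s(1+\log(x/\lambda_s))\,ds$. By (5), this is the left side of (6). ∎

To interpret the lemma, keep the sales process of $u$ but bill each sale at the price that would have produced the same intensity in an exponential market of size $x$. The resulting revenue cannot exceed the optimum for that market. This holds for all $x$ at once, whatever the true demand function may be.

### 3.2. Exponential Demand Is the Worst Case

**THEOREM 1.** *Let $\lambda$ satisfy the assumptions of §2.1. For all $n\ge1$, all $t>0$ and every policy $u$ with $m_u>0$,*

$$g_n\bigl(t\lambda(\bar p_u)\bigr)\ge\gamma_n\,m_u.\tag{7}$$

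*Hence the fixed price $\bar p_u$ earns at least $\gamma_nJ_u$, and*

$$J^{OFP}(n,t)\ge\gamma_nJ^*(n,t).\tag{8}$$

*For each $n$, the constant $\gamma_n$ is best possible in both inequalities.*

**PROOF.** Give the pairs $(\omega,s)$ the probability measure $\lambda_s\,dP\,ds/m_u$. Under this measure, $p_s$ has mean $\bar p_u$ and lies almost surely in the interval where $\lambda>0$. Jensen's inequality for the concave function $\log(t\lambda(p))$ gives

$$t\lambda(\bar p_u)\ge\Lambda_u.\tag{9}$$

Apply Lemma 1 with $\Lambda=\Lambda_u$. It provides $x$ and $q=1+\log(x/\Lambda_u)>0$ such that

$$q\,g_n(\Lambda_u)=R_n(x)\ge\gamma_nL_n(x)\ge\gamma_n\,m_u\,q.$$

The last step is (6). Dividing by $q$ and using (9) proves (7). Multiplying (7) by $\bar p_u$ and taking the supremum over $u$ proves (8).

By (4), exponential demand rules out a larger constant in (8). It then also rules one out in (7). ∎

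**REMARK.** The choice of fixed price matters. In an exponential market with $x\ge n$, the price from the deterministic problem has load $n$. As $x\to\infty$, its share of the optimal revenue tends to $g_n(n)/n=1-n^ne^{-n}/n!$. Log-concavity thus does nothing for the worst case of that heuristic.

### 3.3. A Guarantee Based on the Sales Volume

A firm that knows its expected sales can use a sharper bound. For $0<m<n$, let

$$\Lambda_n(m)=\sup_{x>0}\,x\exp\bigl(1-L_n(x)/m\bigr).$$

**PROPOSITION 1.** *Under the assumptions of §2.1, every policy with $m_u=m$ satisfies $t\lambda(\bar p_u)\ge\Lambda_n(m)$. For each $m\in(0,n)$, equality holds for the optimal policy in some exponential market.*

**PROOF.** Inequality (6) says that $\Lambda_u\ge\Lambda_n(m)$, and (9) then gives the bound.

Now let $u$ be optimal in an exponential market of size $x_0$. Then (9) is an equality, and (6) is an equality at $x=x_0$. Hence $t\lambda(\bar p_u)=\Lambda_n(m_u)$. Since (6) holds for all $x$, differentiating at $x_0$ gives $m_u=x_0L_n'(x_0)$. This takes every value in $(0,n)$ as $x_0$ varies. ∎

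For example, suppose a firm has 100 seats and sells 99 on average. Taking $x=100e$ gives $\Lambda_{100}(99)>100.7$. By posting its average fare throughout, the firm would sell more than $96.3$ seats on average.

## 4. The Size of the Loss

Theorem 1 reduces the problem to the one-dimensional minimization (4). The next result, proved in the appendix, shows that a single item is the hardest case.

**THEOREM 2.** *We have $0.9326\le\gamma_1\le0.9328$, and $\gamma_n\ge14/15>\gamma_1$ for every $n\ge2$. Consequently, over all demand functions satisfying §2.1, all $n\ge1$ and all $t>0$,*

$$\inf\frac{J^{OFP}(n,t)}{J^*(n,t)}=\gamma_1=\inf_{x>0}\ \max_{p\ge0}\ \frac{p\,\bigl(1-\exp(-xe^{1-p})\bigr)}{\log(1+x)}.$$

In this model, dynamic pricing can therefore add at most $7.23\%$ to the revenue of the best fixed price.

A nearly worst instance has one item and $x\approx115.5$. The optimal policy earns $4.758$ and sells the item with probability $0.991$, at an average price of $4.80$. The best fixed price is $4.79$. It sells with probability $0.926$ and earns $4.438$. The two policies obtain almost the same price per sale, and the dynamic one gains by rarely leaving the item unsold.

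A second item helps very little in the worst case: Lemma 1 with $\Lambda=3.5$ gives $\gamma_2<0.9358$. Because the margin is so narrow, the proof of Theorem 2 treats $n\le9$ with two short tables of function values and $n\ge10$ analytically.

For large stocks we have the following expansion, also proved in the appendix.

**THEOREM 3.** *As $n\to\infty$,*

$$1-\gamma_n=\frac1{\sqrt{2\pi n}}-\frac{\log(2\pi n)+2\log(1-1/e)}{4n}+o\Bigl(\frac1n\Bigr).$$

The first term is also the leading term of the classical loss bound $n^ne^{-n}/n!$. For large stocks, then, log-concavity improves the guarantee only at order $(\log n)/n$. For one item it cuts the worst loss from $36.8\%$ to $6.7\%$.

## 5. Extensions and Limits

### 5.1. Seasonality and Salvage Values

Suppose the demand rate at time $s$ is $w(s)\lambda(p)$, where $w$ is a known, positive, bounded function. The change of clock $s\mapsto\int_0^sw$ of Gallego and van Ryzin (1994, §5.2) makes demand time-invariant. It preserves sales, revenues and fixed-price policies, so Theorems 1 and 2 apply with $t$ replaced by $\int_0^tw$.

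Suppose next that each sale forgoes a salvage value, or incurs a cost, equal to $c$. The margin earned by $u$ is $(\bar p_u-c)m_u$. By (7), the fixed price $\bar p_u$ earns at least $\gamma_n$ times this margin, simultaneously for every $c\le\bar p_u$.

### 5.2. A Logit Product Line

Let several products each use one unit of a common stock. Suppose that product $j$ sells at rate

$$\frac{a\,w_je^{-p_j}}{1+\sum_iw_ie^{-p_i}},\qquad w_j>0.$$

**COROLLARY 1.** *In this model, the best single price, common to all products and fixed over time, earns at least $\gamma_n$ times the optimal revenue from dynamic product-specific prices.*

**PROOF.** We aggregate the products, in the manner of Maglaras and Meissner (2006). Put $W=\sum_jw_j$. Given a price vector, define $p\ge0$ by $We^{-p}=\sum_jw_je^{-p_j}$. The common price $p$ produces the same total sales rate, $\lambda(p)=aW/(e^p+W)$, which is log-concave.

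Let $\sigma_j$ be the share of product $j$ in sales under the original prices. Then

$$\sum_j\sigma_jp_j=p-\sum_j\sigma_j\log\frac{\sigma_j}{w_j/W}\le p.$$

Replacing each price vector by its common price thus leaves total sales unchanged and does not lower revenue. Now apply Theorem 1. ∎

### 5.3. Demand That Is Nearly Log-Concave

Log-concavity enters the proof of (7) only through (9). Suppose that $\theta\tilde\lambda\le\lambda\le\tilde\lambda$, where $\tilde\lambda$ satisfies §2.1 and $0<\theta\le1$. Jensen's inequality for $\log\tilde\lambda$ gives $t\lambda(\bar p_u)\ge\theta\Lambda_u$. Concavity gives $g_n(\theta\Lambda)\ge\theta g_n(\Lambda)$. Hence (7) and (8) hold with the constant $\theta\gamma_n$.

### 5.4. Where the Bound Fails

*Heavy tails.* Take $n=1$ and $\lambda(p)=p^{-2}$. The optimal revenue is $\sqrt{t/2}$, while the best fixed price earns about $0.638\sqrt t$ (cf. Blumrosen and Holenstein 2008). The loss is nearly $10\%$.

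*A known number of buyers.* Offer one item in turn to exactly two buyers, whose independent valuations are $2$ plus a unit exponential. The prices $3$ and then $2$ earn $2+1/e\approx2.368$. A fixed price earns at most

$$\max_{z\ge0}\,(2+z)(2e^{-z}-e^{-2z})\approx2.146.$$

The loss exceeds $9\%$, so the constant $\gamma_1$ depends on the Poisson assumption.

*A shifting demand curve.* Take $n=2$ and two periods of unit length. Demand is $a\mathbf 1\{p\le1\}$ in the first period and $\varepsilon\mathbf 1\{p\le2/\varepsilon\}$ in the second. Both curves are log-concave. Selling one item early and holding the other earns an amount that tends to $3$ as $a\to\infty$ and $\varepsilon\to0$.

Under a price path fixed in advance, first-period demand is Poisson with some mean $\Lambda$. Revenue is then at most

$$g_2(\Lambda)+2P(Z_\Lambda\le1)=2+\Lambda e^{-\Lambda}\le2+1/e.$$

Even a time-varying price calendar thus loses more than $21\%$ in the limit.

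## 6. Conclusions

When demand is Poisson with a known, stable, log-concave rate, the best fixed price comes within seven percent of optimal dynamic pricing at every scale. A larger gap must have another source, such as a shifting or uncertain demand curve, heavy-tailed valuations or non-Poisson arrivals. This extends to small inventories the view of Gallego and van Ryzin that statistical fluctuation alone is a weak explanation for yield management. Their exponential example, chosen because it can be solved, turns out to determine the worst case for the whole log-concave class.

Several questions remain. We have shown that $\gamma_1$ is the smallest constant, but not that $\gamma_n$ increases with $n$. We also do not know the sharp constants for a fixed number of buyers, for compound Poisson demand, or for discounted revenue.

## Appendix

### A.1. Two Covering Lemmas

Define

$$\rho_n(\Lambda,x)=\frac{(1+\log(x/\Lambda))\,g_n(\Lambda)}{L_n(x)},\qquad\rho_n(\Lambda,\infty)=\frac{g_n(\Lambda)}n.$$

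For every load $\Lambda$ we have $R_n(x)/L_n(x)\ge\rho_n(\Lambda,x)$. The next two lemmas reduce a bound for all $x$ to finitely many evaluations of $\rho_n$.

**LEMMA 3.** *Let $\gamma>0$ and $0<x'<x''\le\infty$. If $\rho_n(\Lambda,x)\ge\gamma$ at $x=x'$ and at $x=x''$, then the same holds for all $x$ between them.*

**PROOF.** The function $y\mapsto L_n(e^y)$ is convex, being the logarithm of a sum of exponentials, and its slope is less than $n$. Hence

$$y\mapsto(1+y-\log\Lambda)g_n(\Lambda)-\gamma L_n(e^y)$$

is concave, which settles the case $x''<\infty$. If $x''=\infty$, then $g_n(\Lambda)\ge\gamma n$ and this function is increasing. ∎

Let $\kappa=\tfrac23(1+\log\tfrac32)=0.9369\ldots$, and note that $\kappa>14/15$.

**LEMMA 4.** *If $\rho_n(n,3n/2)\ge\kappa$, then $R_n(x)\ge\kappa L_n(x)$ for $0<x\le3n/2$.*

**PROOF.** Put $c=3/2$ and $f(\Lambda)=c\,g_n(\Lambda)-L_n(c\Lambda)$. Then $\rho_n(\Lambda,c\Lambda)\ge\kappa$ if and only if $f(\Lambda)\ge0$. We have $f(0)=0$ and, by hypothesis, $f(n)\ge0$. It suffices to show that $f'$ changes sign at most once, from positive to negative.

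Write $S(x)=\sum_{i\le n}x^i/i!$. By (2) and (3),

$$\frac{f'(\Lambda)}c=\frac{(c\Lambda)^n}{n!\,S(c\Lambda)}-P(Z_\Lambda\ge n).$$

Multiplying by $n!\,e^\Lambda S(c\Lambda)/\Lambda^n$ shows that $f'$ has the sign of

$$c^ne^\Lambda-S(c\Lambda)\sum_{j\ge0}\frac{n!\,\Lambda^j}{(n+j)!}=\sum_{k\ge0}(c^n-b_k)\frac{\Lambda^k}{k!},\qquad b_k=\sum_{i=0}^{\min\{k,n\}}\frac{c^i\,k!\,n!}{i!\,(n+k-i)!}.$$

For $k\ge n$, the term $i=n$ equals $c^n$, so $b_k>c^n$. For $k\le n$,

$$b_k=\sum_{j=0}^kc^{k-j}\,\frac{k!}{(k-j)!}\,\frac{n!}{(n+j)!},$$

which increases with $k$ from $b_0=1$.

The coefficients $c^n-b_k$ are thus nonnegative below some index $k_0\ge1$ and negative from $k_0$ on. After division by $\Lambda^{k_0}$, the series is a decreasing function of $\Lambda$. This gives the required sign pattern. ∎

### A.2. Estimates for Large Stocks

Let $\beta_n=n^ne^{-n}/n!$ and $\delta_n=\frac12\log(2\pi n)$. Stirling's formula gives $\beta_n\le e^{-\delta_n}$ and $\beta_n=e^{-\delta_n}(1+O(1/n))$.

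Factoring the last term out of (3) yields

$$L_n(x)=n\Bigl(1+\log\frac xn\Bigr)+\log\beta_n+\log\sum_{j=0}^n\frac{n!}{(n-j)!\,x^j}.\tag{10}$$

For $x>n$, comparison with a geometric series gives

$$L_n(x)\le n\Bigl(1+\log\frac xn\Bigr)-\delta_n-\log\Bigl(1-\frac nx\Bigr).\tag{11}$$

We also use a statement of Ramanujan, proved by Szegő (1928) and Watson (1929): for every integer $n\ge1$,

$$P(Z_n\le n-1)=\tfrac12-\vartheta_n\beta_n\qquad\text{with }\tfrac13\le\vartheta_n\le\tfrac12.$$

Together with (2), this gives

$$g_n(n)=n(1-\beta_n)\ge n-\sqrt{\frac n{2\pi}},\qquad\frac{1-\beta_n}2\le g_n'(n)\le\frac12.\tag{12}$$

### A.3. Proof of Theorem 2

*Step 1: the upper bound on $\gamma_1$.* Apply Lemma 1 with $n=1$ and $\Lambda=2.6$. Then

$$q=4.7937\ldots,\qquad x=115.49\ldots,\qquad R_1(x)<4.4378,\qquad L_1(x)>4.7578.$$

Hence $\gamma_1<0.9328$.

*Step 2: $n\le9$.* Tables 1 and 2 list values of $\rho_n$, computed from the finite sums (1) and (3) and rounded down. For each $n$, the intervals cover $[3n/2,\infty)$.

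**Table 1. Values of $\rho_n(\Lambda,x)$ for One and Two Items**

| $n$ | $\Lambda$ | $x'$ | $x''$ | $\rho_n(\Lambda,x')$ | $\rho_n(\Lambda,x'')$ |
|---|---|---|---|---|---|
| 1 | 1 | 1.5 | 4 | .9695 | .9372 |
| 1 | 1.7 | 4 | 16 | .9423 | .9352 |
| 1 | 2.3 | 16 | 58 | .9335 | .9328 |
| 1 | 2.5 | 58 | 96 | .9329 | .9326 |
| 1 | 2.6 | 96 | 140 | .9326 | .9327 |
| 1 | 2.7 | 140 | ∞ | .9327 | .9327 |
| 2 | 2 | 3 | 8 | .9579 | .9373 |
| 2 | 3 | 8 | 30 | .9340 | .9363 |
| 2 | 3.4 | 30 | 72 | .9362 | .9350 |
| 2 | 3.8 | 72 | ∞ | .9345 | .9351 |

**Table 2. Values of $\rho_n(\Lambda,x)$ for $3\le n\le9$.** The column headings are the pairs $(\Lambda,x)$. Here $x_3=54$, and $x_n=12n$ for $n\ge4$.

| $n$ | $(n,3n/2)$ | $(n,4n)$ | $(n+1,4n)$ | $(n+1,x_n)$ | $(n+2,x_n)$ | $(n+2,\infty)$ |
|---|---|---|---|---|---|---|
| 3 | .9544 | .9380 | .9398 | .9338 | .9341 | .9427 |
| 4 | .9533 | .9392 | .9425 | .9378 | .9361 | .9417 |
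| 5 | .9531 | .9405 | .9443 | .9386 | .9398 | .9414 |
| 6 | .9534 | .9418 | .9457 | .9395 | .9424 | .9416 |
| 7 | .9539 | .9430 | .9469 | .9405 | .9444 | .9419 |
| 8 | .9544 | .9441 | .9479 | .9416 | .9460 | .9424 |
| 9 | .9550 | .9452 | .9489 | .9426 | .9473 | .9430 |

In every case $\rho_n(n,3n/2)>\kappa$, so Lemma 4 covers $x\le3n/2$. All entries for $n=1$ are at least $0.9326$, and all entries for $n\ge2$ exceed $14/15$. Lemma 3 now gives the stated lower bounds for $n\le9$.

*Step 3: $n\ge10$.* We treat three ranges of $x$.

(a) *The range $x\le3n/2$.* By (11) and (12),

$$\tfrac32g_n(n)-L_n(3n/2)\ge\Bigl(\tfrac12-\log\tfrac32\Bigr)n-\tfrac32\sqrt{\frac n{2\pi}}+\delta_n-\log3.$$

At $n=10$ the right side exceeds $0.02$. Its derivative in $n$ exceeds $0.09-0.3n^{-1/2}+0.5n^{-1}$, which is positive for all $n$. So the hypothesis of Lemma 4 holds, and that lemma covers this range.

(b) *The range $3n/2\le x\le6n$.* Use the load $n$. The left endpoint was checked in (a). Put $h=n-g_n(n)$. By (11), $\rho_n(n,6n)\ge14/15$ provided that

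$$(1+\log6)(15h-n)\le14\bigl(\delta_n-\log\tfrac65\bigr).$$

We have $15h-n\le15\sqrt{n/(2\pi)}-n\le225/(8\pi)$, so the left side is below $25$. The right side exceeds $26$, because $\delta_n\ge\delta_{10}>2.07$. Lemma 3 covers this range.

(c) *The range $x\ge6n$.* Use the load $n+2$. For $\Lambda\ge n$,

$$-g_n''(\Lambda)\le P(Z_n=n-1)=\beta_n.$$

Taylor's formula and (12) then give

$$g_n(n+2)\ge n(1-\beta_n)+(1-\beta_n)-2\beta_n\ge n+1-\frac{n+3}{\sqrt{2\pi n}}\ge\frac{14n}{15}.$$

The last inequality holds at $n=10$, where $13/\sqrt{20\pi}<5/3$. It persists because $(n+3)/\sqrt{2\pi n}$ has derivative below $1/(2\sqrt{20\pi})<1/15$ for $n\ge10$. Thus $\rho_n(n+2,\infty)\ge14/15$.

By the same bound on $g_n(n+2)$ and by (11), $\rho_n(n+2,6n)\ge14/15$ provided that

$$\delta_n-n\log(1+2/n)\ge\log\tfrac65.$$

At $n=10$ the left side exceeds $0.24$, while $\log\frac65<0.19$. The derivative of the left side is at least $\frac1{2n}-\frac4{n(n+2)}$, which is positive for $n\ge10$. Lemma 3 covers this last range.

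Hence $\gamma_n\ge14/15$ for all $n\ge2$. The final assertion of the theorem follows from Theorem 1. ∎

### A.4. Proof of Theorem 3

Put

$$A_n=\delta_n+\log(1-1/e),\qquad D_n=\sqrt{n/(2\pi)}-A_n/2.$$

We must show that $1-\gamma_n=(D_n+o(1))/n$. By (2), $|g_n''|\le\beta_{n-1}=O(n^{-1/2})$. Together with (12), this gives

$$g_n(n+a)=n-\sqrt{\frac n{2\pi}}+\frac a2+o(1)\qquad\text{uniformly for }|a|\le\log n.\tag{13}$$

*Upper bound on the loss.* Let $u$ be optimal in an exponential market of any size, and write $m=m_u$ and $\mu=n-m$. By (9), the best fixed price earns at least the fraction $g_n(\Lambda_u)/m$ of the optimal revenue.

Taking $x=\Lambda_u$ in (6) gives $m\le L_n(\Lambda_u)\le\Lambda_u$. Taking $x=en$ and using (11) gives

$$m\log(\Lambda_u/n)\ge A_n-2\mu.$$

If $\mu\le A_n$, it follows that $\Lambda_u\ge n+A_n-2\mu+o(1)$. By (13),

$$m-g_n(\Lambda_u)\le D_n+o(1).$$

Since $m=n-O(\log n)$, the relative loss is at most $(D_n+o(1))/n$.

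If $\mu>A_n$, concavity of $g_n$ and (13) give

$$\frac{g_n(\Lambda_u)}m\ge\frac{g_n(m)}m\ge\frac{g_n(n-A_n)}{n-A_n}=1-\frac{D_n+o(1)}n.$$

In both cases the error terms do not depend on the size of the market.

*Lower bound on the loss.* Apply Lemma 1 with $\Lambda=n$. By (12), $q=2+O(n^{-1/2})$, so $x=ne^{q-1}$ satisfies $n/x\to1/e$. By dominated convergence, the sum in (10) tends to $(1-1/e)^{-1}$. Therefore

$$L_n(x)=nq-A_n+o(1),\qquad R_n(x)=nq(1-\beta_n).$$

It follows that

$$1-\gamma_n\ge\frac{nq\beta_n-A_n+o(1)}{nq-A_n+o(1)}=\frac{D_n+o(1)}n.\qquad∎$$

## References

Besbes, O., A. N. Elmachtoub and Y. Sun, "Static Pricing: Universal Guarantees for Reusable Resources," *Operations Research*, 70 (2022).

Blumrosen, L. and T. Holenstein, "Posted Prices vs. Negotiations: An Asymptotic Analysis," *Proc. ACM Conference on Electronic Commerce* (2008).

Braun, A., M. Buttkus and T. Kesselheim, "Asymptotically Optimal Welfare of Posted Pricing for Multiple Items with MHR Distributions," arXiv:2107.00526 (2021).

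Brémaud, P., *Point Processes and Queues: Martingale Dynamics*, Springer, New York, 1981.

Dütting, P., F. Fischer and M. Klimm, "Revenue Gaps for Static and Dynamic Posted Pricing of Homogeneous Goods," arXiv:1607.07105 (2016).

Elmachtoub, A. N. and J. Shi, "The Power of Static Pricing for Reusable Resources," arXiv:2302.11723 (2023; revised version).

Gallego, G. and G. van Ryzin, "Optimal Dynamic Pricing of Inventories with Stochastic Demand over Finite Horizons," *Management Science*, 40 (1994), 999–1020.

Giannakopoulos, Y., D. Poças and K. Zhu, "Optimal Pricing for MHR and λ-Regular Distributions," *ACM Transactions on Economics and Computation*, 9 (2021).

Jasin, S., "Reoptimization and Self-Adjusting Price Control for Network Revenue Management," *Operations Research*, 62 (2014).

Jin, Y., W. Li and Q. Qi, "On the Approximability of Simple Mechanisms for MHR Distributions," *Proc. Conference on Web and Internet Economics* (2019).

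Kincaid, W. M. and D. A. Darling, "An Inventory Pricing Problem," *Journal of Mathematical Analysis and Applications*, 7 (1963), 183–208.

Ma, W., D. Simchi-Levi and J. Zhao, "Dynamic Pricing (and Assortment) under a Static Calendar," *Management Science*, 67 (2021).

Maglaras, C. and J. Meissner, "Dynamic Pricing Strategies for Multiproduct Revenue Management Problems," *Manufacturing & Service Operations Management*, 8 (2006).

Szegő, G., "Über einige von S. Ramanujan gestellte Aufgaben," *Journal of the London Mathematical Society*, 3 (1928), 225–232.

Wang, Y. and H. Wang, "Constant Regret Resolving Heuristics for Price-Based Revenue Management," *Operations Research*, 70 (2022).

Watson, G. N., "Theorems Stated by Ramanujan (V): Approximations Connected with $e^x$," *Proceedings of the London Mathematical Society* (2), 29 (1929), 293–308.

Yan, Q., "Mechanism Design via Correlation Gap," *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2011).
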